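# A Dichotomy for Clustering Incomplete Data into Subspaces of Small Rank under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In Completion to Subspace Clustering, an incomplete matrix over GF($p$) must be completed so that every row satisfies a given CSP instance and the rows split into $t$ clusters of rank at most $d$. Ganian, Kanj, Ordyniak, and Szeider proved that for linear equations the problem is fixed-parameter tractable in $d+t+k$, where $k$ rows and columns cover the missing entries. We extend their theorem to every finite constraint language for which it can hold, unless P = NP. For the languages that we call linearly Mal'tsev, we give a fixed-parameter algorithm. For all other languages, the problem is NP-complete with one cluster and a constant number of rows. This settles the open case of bijunctive constraints. Our algorithm is also stronger for linear equations: it replaces $k$ by a smaller parameter and lowers the parameter dependence from doubly to singly exponential. We make the criterion explicit for all languages over GF(2) and GF(3), and for all classes defined by idempotent polymorphisms over any prime field.

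## Introduction

**Problem Definition and Motivation** Ganian et al. (2020) introduced the following problem, COMPLETION TO SUBSPACE CLUSTERING (CSC):

> Fill in the missing entries of a matrix over a fixed finite field so that each row satisfies a given set of constraints and the rows can be divided into at most $t$ sets of rank at most $d$.

The case $t=1$ without constraints is low-rank matrix completion, which is NP-hard already for $d=3$ (Peeters 1996). The missing entries must therefore be restricted. Ganian et al. (2018; 2020) do so through the *covering number* $k$, the least number of rows and columns that together contain all missing entries.

The main result of Ganian et al. (2020), their Theorem 6, is that CSC with linear equations as constraints is fixed-parameter tractable (**FPT**) in $d+t+k$. Their algorithm tries all partitions of exponentially many rows, so it is doubly exponential in the parameter. They also prove that Horn constraints make the problem NP-hard on four rows, and they ask about bijunctive (2-CNF) constraints.

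We know of no later improvement of that theorem. Eiben et al. (2019) and Koana, Froese, and Niedermeier (2020) study completion with distance objectives. Perles and Weinstein (2026) solve minimum-rank completion with a list for each entry, parameterized by the treewidth of the support graph. Arvind and Guruswami (2021) show that satisfying a 2-CNF formula within an affine subspace is NP-hard. Their linear conditions act on the coordinates of one solution, whereas the rank conditions of CSC act between different solutions.

**Contribution** We strengthen the theorem of Ganian et al. in three ways.

(1) *Constraints.* We determine all finite languages for which CSC is **FPT** in $d+t+k$. For every $p\ge3$ they include non-linear languages, such as arbitrary lists combined with arbitrary permutation constraints. Bijunctive constraints are on the hard side.

(2) *Parameter.* We replace $k$ by the least $h$ such that at most $h$ rows have more than $h$ missing entries. Always $h\le k$, and the gap can be arbitrarily large.

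(3) *Running time.* All tractable cases are solved deterministically in time $2^{O(dt(h+\log 2t))}N^{O(1)}$, where $N$ is the input size.

Table 1 summarizes the results.

| field | constraints | setting | complexity | result |
|---|---|---|---|---|
| GF($p$) | linear equations | $d+t+k$ | FPT, doubly exponential | Ganian et al. (2020) |
| GF(2) | Horn | $t=1$, 4 rows | NPc | Ganian et al. (2020) |
| GF($p$) | linear equations | $d+t+h$ | FPT, singly exponential | Theorem 10 |
| GF($p$) | linearly Mal'tsev | $d+t+h$ | FPT, singly exponential | Theorem 10 |
| GF($p$) | any other language | $t=1$, $O(1)$ rows | NPc | Theorem 7 |
| GF(2) | bijunctive | $t=1$, $O(1)$ rows | NPc | Corollary 14 |

*Table 1: Earlier and new results for CSC. NPc stands for NP-complete.*

## Preliminaries

**Matrices** Throughout, $p$ is a fixed prime, $F=\mathrm{GF}(p)$, and $[q]=\{1,\dots,q\}$. An *incomplete matrix* has entries in $F\cup\{\bullet\}$. A *completion* replaces each $\bullet$ by an element of $F$.

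**Constraint Satisfaction Problems** A *language* $\Gamma$ is a set of relations on a finite domain. An *instance* of $\Gamma$ applies relations of $\Gamma$, given as tables, to tuples of variables. A relation is *definable* in $\Gamma$ if it is a projection of the solution set of an instance of $\Gamma\cup\{=\}$.

An operation *preserves* a relation if the relation is closed under its coordinatewise application. A *polymorphism* of $\Gamma$ preserves all relations of $\Gamma$. A non-empty relation is definable in $\Gamma$ if and only if all polymorphisms of $\Gamma$ preserve it (Geiger 1968).

An operation $f$ is *idempotent* if $f(x,\dots,x)=x$. A ternary operation is *Mal'tsev* if $f(x,y,y)=f(y,y,x)=x$, and a *majority* if $f(x,x,y)=f(x,y,x)=f(y,x,x)=x$. A language over $F$ is *affine* if $x-y+z$ is a polymorphism. As $p$ is prime, this means that each of its relations is the solution set of a linear system.

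We use the following standard facts; see Burris and Sankappanavar (1981) for the algebraic notions.

- A binary relation preserved by a Mal'tsev operation is, as a bipartite graph, a disjoint union of complete bipartite graphs.
- Algebras with a common Mal'tsev term have permuting congruences. Every subdirect product of two such algebras has the form $\{(z,z'):\varphi(z)=\varphi'(z')\}$ for homomorphisms $\varphi,\varphi'$ onto a common algebra.
- An algebra with a majority term has a distributive congruence lattice. A relation preserved by a majority operation is the conjunction of its projections to at most two coordinates (Baker and Pixley 1975).
- If the relations of an instance share a majority polymorphism, then enforcing strong 3-consistency solves it in time polynomial in the sizes of the instance and the domain. The operation need not be known (Jeavons, Cohen, and Cooper 1998).

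We need two deeper known results.

**Proposition 1.** *Let $\Delta$ be a language whose polymorphisms are all idempotent. Suppose it has a Mal'tsev but no majority polymorphism. Then there are a subset $B$ of the domain, a non-trivial abelian group $G$, and a surjection $\chi:B\to G$ such that for every $q\ge 1$ the following relation is definable in $\Delta$:*
$$P_q=\{(y_0,\dots,y_q)\in B^{q+1}:\chi(y_0)=\chi(y_1)+\dots+\chi(y_q)\}.$$

This combines published theorems as follows. The polymorphism algebra generates a congruence permutable variety that is not congruence distributive (Pixley 1963), and hence not congruence meet-semidistributive. Some subalgebra $B$ therefore has a non-trivial abelian quotient (Hobby and McKenzie 1988, Theorem 9.10; Valeriote 2009, Proposition 3.1). Having a Mal'tsev term, this quotient is polynomially equivalent to a module $G$. Its operations are idempotent, hence linear, so all polymorphisms preserve $P_q$.

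**Proposition 2** (Raz 1998; Feige 1998). *For every $\varepsilon>0$ there are a finite set $\Sigma$ and an integer $D$ for which the following is NP-hard. Given a bipartite graph of maximum degree at most $D$, with a relation $\pi_e\subseteq\Sigma^2$ for each edge $e$, distinguish whether some labeling of the vertices by $\Sigma$ satisfies all edges, or every labeling satisfies less than an $\varepsilon$ fraction of them.*

## Problem Formulation and Parameters

Let $\Gamma$ be a language over $F$.

> **CSC[$\Gamma$]**
>
> *Input:* An incomplete matrix $\mathbf M$ over $F$, an instance $\mathcal I$ of $\Gamma$ with one variable per column, and integers $d,t\ge1$.
>
> *Task:* Find a completion of $\mathbf M$ whose rows all satisfy $\mathcal I$ and can be partitioned into at most $t$ sets of rank at most $d$, or report that none exists.

In CSC[LinEq], the instance $\mathcal I$ is an arbitrary system of linear equations.

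**Problem Parameterizations** Recall that $h$ is the least integer such that at most $h$ rows have more than $h$ missing entries. If $k$ rows and columns cover the missing entries, then each row outside the cover misses at most $k$ entries. Hence $h\le k$. An $n\times n$ matrix missing exactly its diagonal has $h=1$ and $k=n$.

**Lifted Languages** A rank bound confines all columns of a matrix to one subspace. This suggests treating whole columns as values.

Let $X$ be a finite non-empty set and $V$ a subspace of $F^X$. For a relation $R\subseteq F^r$, put
$$R_V=\{(v_1,\dots,v_r)\in V^r:(v_1(x),\dots,v_r(x))\in R\text{ for all }x\in X\}.$$
The *lift* $\Gamma_V$ is the language on $V$ consisting of the relations $R_V$ for $R\in\Gamma$, and of the *pins* $\{v\in V:v(x)=a\}$ for $x\in X$ and $a\in F$.

Because of the pins, if all arguments of a polymorphism of $\Gamma_V$ have the same value at $x$, then so does its output. In particular, these polymorphisms are idempotent.

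We call $\Gamma$ **linearly Mal'tsev** if every lift $\Gamma_V$ has a Mal'tsev polymorphism. Affine languages are linearly Mal'tsev, as witnessed by $x-y+z$.

## The Complexity of Constrained Subspace Clustering

For an algebra $\mathbb A$ on $F$, let $\mathrm{Inv}(\mathbb A)$ be the language of all relations preserved by its operations. The affine, Horn, and bijunctive relations form languages of this kind, with $\mathbb A$ idempotent. This section proves our main result.

**Theorem 3.** *Let $\Gamma$ be a language over $F$ that is finite or of the form $\mathrm{Inv}(\mathbb A)$.*

1. *If $\Gamma$ is linearly Mal'tsev, then* CSC[$\Gamma$] *can be solved in time $2^{O(dt(h+\log 2t))}N^{O(1)}$. The same bound holds for* CSC[LinEq].
2. *Otherwise,* CSC[$\Gamma$] *is NP-complete even when $t=1$ and $d$ and the number of rows are bounded by a constant.*

In the second case $k$ and $h$ are bounded as well. Membership in NP is clear, so Theorem 3 follows from Theorems 7 and 10 below.

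We begin with two constructions.

**Observation 4.** *For fixed $V\le F^X$, satisfiability of instances of $\Gamma_V$ reduces in polynomial time to* CSC[$\Gamma$] *with $t=1$, $d=\dim V$, and $|X|$ rows.*

*Proof.* Index the rows by $X$. Create a column for each variable, whose known entries are those prescribed by its pins; reject if two pins conflict. Replace each constraint $R_V$ by $R$. Finally, append complete columns that form a basis of $V$ and occur in no constraint. A completion has rank at most $\dim V$ exactly when all its columns lie in $V$. □

Next, let $Y$ be a family of subsets of a finite set $\Lambda$. Define $V[Y]\le F^{X\times Y}$ as the space of functions
$$(x,T)\mapsto v_0(x)+\sum_{\lambda\in T}v_\lambda(x),\qquad v_0,v_\lambda\in V.$$
Let $\mathcal J$ be an instance of $\Gamma_V$ with variable set $Z$ and solution set $S\subseteq V^Z$. We obtain an instance $\mathcal J[Y]$ of $\Gamma_{V[Y]}$ by replacing each $R_V$ with $R_{V[Y]}$, and repeating each pin at $x$ at all positions $(x,T)$. The definitions give the following.

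**Observation 5.** *The solutions of $\mathcal J[Y]$ are exactly the maps $s:Y\to S$ of the form $s(T)=s_0+\sum_{\lambda\in T}s_\lambda$ with $s_0,s_\lambda\in V^Z$. For $T\in Y$, $z\in Z$, and $v\in V$, the condition $s(T)(z)=v$ can be imposed by further pins.*

**Hardness** We decode each solution into short lists of labels, a method familiar from promise constraint satisfaction (see Barto et al. 2021). It is convenient to restate Proposition 2 with a fixed target graph.

**Lemma 6.** *For every $\ell$ there is a bipartite graph $H$, with sides $\Lambda_U$ and $\Lambda_W$, for which the following is NP-hard. The input is a bipartite graph with sides $U,W$ and no isolated vertices, with lists $L(u)\subseteq\Lambda_U$ for $u\in U$ and $L(w)\subseteq\Lambda_W$ for $w\in W$. The task is to distinguish two cases:*

- *(yes) some homomorphism $\varphi$ to $H$ satisfies $\varphi(v)\in L(v)$ for all $v$;*
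- *(no) there are no sets $T_v\subseteq L(v)$ of size at most $\ell$ such that, for each edge $uw$, $H$ has an edge between $T_u$ and $T_w$.*

*Proof.* Apply Proposition 2 with $\varepsilon=1/\ell^2$ and delete isolated vertices. Color the vertices greedily with $D^2+1$ colors so that vertices at distance at most two get different colors. The *type* of a vertex records its side, its color, and, for the color of each neighbor, the relation on the edge to that neighbor. There are constantly many possible types.

The vertices of $H$ are the pairs of a possible type and a label. A pair $(\tau,\sigma)$ on the side of $U$ is adjacent to a pair $(\tau',\sigma')$ on the other side if $\tau$ assigns to the color of $\tau'$ a relation containing $(\sigma,\sigma')$. Let $L(v)$ consist of the pairs with the type of $v$.

A labeling that satisfies all edges gives the homomorphism. Conversely, given sets $T_v$, choosing from each uniformly at random satisfies every edge with probability at least $1/\ell^2$. □

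**Theorem 7.** *If $\Gamma$ is not linearly Mal'tsev, then* CSC[$\Gamma$] *is NP-hard for $t=1$, constant $d$, and a constant number of rows.*

*Proof.* Fix $V\le F^X$ such that $\Gamma_V$ has no Mal'tsev polymorphism. There are finitely many ternary operations on $V$, so we may assume that $\Gamma$ is finite.

Let $\mathcal J$ be the indicator instance of $\Gamma_V$ (Jeavons, Cohen, and Gyssens 1997). Its variable set is $Z=V^3$. For each relation $\rho$ of $\Gamma_V$ and all $r,r',r''\in\rho$, it applies $\rho$ to the tuple of variables $((r_i,r'_i,r''_i))_i$. Its solution set $S$ consists of the ternary polymorphisms of $\Gamma_V$.

Let $a,b,c\in S$ be the three projections, and define the disjoint sets
$$Z_U=\{(v,v',v'):v\ne v'\},\qquad Z_W=\{(v,v,v'):v\ne v'\}.$$
Then $b=c$ on $Z_U$, and $a=b$ on $Z_W$. All members of $S$ are idempotent and none is Mal'tsev, so
$$\text{no member of }S\text{ agrees with }a\text{ on }Z_U\text{ and with }c\text{ on }Z_W.\tag{1}$$

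Take $H$ from Lemma 6 with $\ell=|V|^{|Z|}$, and let $Y$ be the family of independent sets of $H$. All these objects depend only on $\Gamma$. By Observation 4, it suffices to reduce the problem of Lemma 6 to satisfiability over $\Gamma_{V[Y]}$.

Take one copy of $\mathcal J[Y]$ for each edge. For each $u\in U$, identify the copies of $Z_U$ belonging to the edges at $u$. For each $w\in W$, do the same with $Z_W$. A solution now gives a map $s_e:Y\to S$ for each edge $e=uw$. We add pins requiring:

(i) $s_e(\emptyset)=b$;

(ii) $s_e(L(u))=a$ on $Z_U$, and $s_e(L(w))=c$ on $Z_W$;

(iii) $s_e(\{\lambda\})=b$ on $Z_U$ for $\lambda\in\Lambda_W$, and on $Z_W$ for $\lambda\in\Lambda_U$.

Suppose that $\varphi$ witnesses the yes case. Writing brackets for indicator values, put
$$s_e(T)=b+[\varphi(u)\in T](a-b)+[\varphi(w)\in T](c-b).$$
An independent set $T$ contains at most one of $\varphi(u),\varphi(w)$, so $s_e(T)\in\{a,b,c\}\subseteq S$. The restriction to $Z_U$ depends only on $u$, and the restriction to $Z_W$ only on $w$. Conditions (i)–(iii) hold, so we have a solution.

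Conversely, take any solution. For $u\in U$, let $\mu_u(T)$ be the restriction of $s_e(T)-b$ to $Z_U$, where $e$ is any edge at $u$. By (i) and Observation 5,
$$\mu_u(T)=\sum_{\lambda\in T}\mu_u(\{\lambda\}).$$
By (iii), the terms with $\lambda\in\Lambda_W$ vanish.

Choose an inclusion-minimal $T_u\subseteq L(u)$ with $\mu_u(T_u)=\mu_u(L(u))$. In any ordering of $T_u$ the prefix sums are distinct, since otherwise a segment with sum zero could be deleted. Thus $|T_u|\le\ell$. Define $T_w$ for $w\in W$ in the same way, using $Z_W$.

Suppose that $T_u\cup T_w$ were independent for some edge $e=uw$. By (ii), $s_e(T_u\cup T_w)\in S$ would agree with $a$ on $Z_U$ and with $c$ on $Z_W$, contradicting (1). Hence the input is not in the no case. □

**The Structure of the Tractable Languages** The definition of a linearly Mal'tsev language does not supply the polymorphisms of its lifts. We will show that an algorithm does not need them. The first step is that independent changes to a solution can be made to add up.

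**Lemma 8.** *Let $\Gamma$ be linearly Mal'tsev, and let $S\subseteq V^Z$ be the solution set of an instance $\mathcal J$ of $\Gamma_V$. Let $y_1,\dots,y_q\in Z$ and $b,a^1,\dots,a^q\in S$ satisfy $a^i(y_j)=b(y_j)$ for $i\ne j$. Then there are $u^1,\dots,u^q\in V^Z$ such that*
$$b+\sum_{i\in T}u^i\in S\ \text{ for all }T\subseteq[q],\qquad u^i(y_j)=a^i(y_j)-b(y_j)\ \text{ for all }i,j\in[q].$$

*Proof.* Let $Y$ consist of all subsets of $[q]$, and let $m$ be a Mal'tsev polymorphism of $\Gamma_{V[Y]}$. The maps $\hat b(T)=b$ and $\hat a^i(T)=b+[i\in T](a^i-b)$ solve $\mathcal J[Y]$. Hence so do
$$s^0=\hat b,\qquad s^i=m(s^{i-1},\hat b,\hat a^i).$$
By induction and the Mal'tsev identities, $s^i$ agrees at $y_j$ with $\hat a^j$ if $j\le i$, and with $\hat b$ if $j>i$. Since $m$ preserves pins, $s^i(\emptyset)=b$. Observation 5 now gives $s^q(T)=b+\sum_{i\in T}u^i$ with $u^i$ as required. □

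**Theorem 9.** *If $\Gamma$ is linearly Mal'tsev and not affine, then every lift $\Gamma_V$ has a majority polymorphism.*

*Proof.* We may assume that $\Gamma$ contains equality, since adding it changes no polymorphisms of any lift.

Suppose that $\Gamma_V$ has no majority polymorphism. Apply Proposition 1 with $q=p|V|$. Let $\mathcal J$ be an instance, with variable set $Z$, that defines $P_q$ on the variables $y_0,\dots,y_q$.

Choose $z_0,z_1\in B$ with $\chi(z_0)=0$ and $\chi(z_1)=g\ne0$. Let $b$ be a solution with value $z_0$ at all $y_j$. For $i\in[q]$, let $a^i$ be a solution with value $z_1$ at $y_0$ and $y_i$, and value $z_0$ at the other $y_j$. The vectors of Lemma 8 then satisfy
$$\chi\Big(z_0+\sum_{i\in T}u^i(y_0)\Big)=|T|\,g\qquad(T\subseteq[q]).$$
In particular, every $u^i(y_0)$ is non-zero. By the choice of $q$, we can renumber so that $u^1(y_0)=\dots=u^p(y_0)=u\ne0$. Then
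$$z_0+ju\in B\quad\text{and}\quad\chi(z_0+ju)=jg\qquad(0\le j\le p).\tag{2}$$

*The case $V=F$, with $|X|=1$.* By (2), $B=F$ and $g$ has order $p$. Hence $P_2$ is the relation $y_0=y_1+y_2-z_0$. A Mal'tsev polymorphism $m$ of $\Gamma_F$ preserves $P_2$, so the map $w\mapsto m((z_0,z_0,z_0)+w)-z_0$ is additive on $F^3$, and therefore linear. The Mal'tsev identities force $m(x,y,z)=x-y+z$. Thus $\Gamma$ is affine, a contradiction.

We conclude that $\Gamma$ itself has both a Mal'tsev and a majority polymorphism.

*General $V$.* Let $R\subseteq F^Z$ be the solution set of the instance of $\Gamma$ underlying $\mathcal J$, with the pins dropped. Fix $x\in X$ with $u(x)\ne0$. Evaluating $b$ and $u^i$ at $x$ gives vectors $\bar b,\bar u^i\in F^Z$ such that
$$r_T=\bar b+\sum_{i\in T}\bar u^i\in R\qquad(T\subseteq[p]).$$
Let $C$ be the set of variables $z$ with $\bar u^i(z)\ne0$ for all $i\in[p]$. Then $y_0\in C$, while $y_1,\dots,y_q\notin C$.

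We claim that for $z\in C$ and $z'\notin C$, the projection of $R$ to $(z,z')$ is a Cartesian product. Choose $i\in[p]$ with $\bar u^i(z')=0$. The subset sums of any $p-1$ non-zero elements cover $F$, because each new summand enlarges the set of sums unless that set is already $F$. So $r_T(z)$ takes every value as $T$ ranges over the subsets of $[p]\setminus\{i\}$.

Adding $i$ to $T$ shifts $r_T(z)$ by $\bar u^i(z)\ne0$ and leaves $r_T(z')$ unchanged. In the bipartite graph of the projection, $\alpha$ and $\alpha+\bar u^i(z)$ therefore have a common neighbor for every $\alpha\in F$. The graph is thus connected. It is preserved by a Mal'tsev operation, so it is complete, which proves the claim.

Since $R$ is preserved by a majority operation, the claim shows that $R$ is the product of its projections to $C$ and to $Z\setminus C$. Pins and membership in $V$ concern one variable at a time. Taking $b$ on $C$ and $a^1$ on $Z\setminus C$ therefore gives a solution of $\mathcal J$. Its values on $y_0,\dots,y_q$ are $(z_0,z_1,z_0,\dots,z_0)\notin P_q$, a contradiction. □

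**The Algorithm** The first phase is a search tree that branches on an uncovered row, as in geometric covering problems (Langerman and Morin 2005). The second phase guesses linear coefficients, as do Ganian et al. (2020), but only for at most $h$ rows.

**Theorem 10.** CSC[LinEq] *can be solved in time $2^{O(dt(h+\log2t))}N^{O(1)}$. So can* CSC[$\Gamma$] *for every linearly Mal'tsev $\Gamma$ that is finite or of the form $\mathrm{Inv}(\mathbb A)$.*

*Proof.* If $\Gamma$ is affine, convert the constraints to linear equations. Otherwise $\Gamma$ has a majority polymorphism by Theorem 9. If moreover $\Gamma=\mathrm{Inv}(\mathbb A)$, replace each constraint by its unary and binary projections, which belong to $\Gamma$. In the non-affine case we may thus assume that $\Gamma$ is finite.

Call a row *heavy* if it has more than $h$ missing entries, and *light* otherwise. There are at most $h$ heavy rows. A completion of a row is *valid* if it satisfies $\mathcal I$.

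*Phase 1.* Maintain subspaces $U_1,\dots,U_t$, initially zero, each with a basis of valid completions of light rows. While some light row has no valid completion in $U_1\cup\dots\cup U_t$, pick one such row. Branch over its at most $p^h$ valid completions $w$ and over the indices $i$ with $\dim U_i<d$, and add $w$ to the basis of $U_i$. Each step increases a dimension, so the depth is at most $dt$.

*Phase 2.* Once all light rows are covered, guess for each heavy row $x$ a cluster and a vector $\kappa_x\in F^d$. Then treat each cluster $i$ separately.

Let $X$ index the basis vectors of $U_i$ and the heavy rows assigned to $i$, and skip the cluster if $X$ is empty. If $x$ indexes the $j$-th basis vector, let $\kappa_x$ be the $j$-th unit vector. Put
$$V=\{(\kappa_x\cdot y)_{x\in X}:y\in F^d\}.$$
We look for valid completions of the rows in $X$ such that every column lies in $V$.

For linear constraints this is a linear system. Otherwise it is an instance of $\Gamma_V$, with the known entries as pins. As $|V|\le p^d$ and $\Gamma$ is finite, its tables can be computed in time $p^{O(d)}N^{O(1)}$. By Theorem 9, strong 3-consistency solves it within the same bound. We accept if all clusters succeed.

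*Correctness.* Suppose that we accept. In cluster $i$, the rows indexed by $X$ have rank at most $d$, and their span contains $U_i$. Adding the light rows whose chosen completions lie in $U_i$ does not increase the rank. This yields a solution.

Conversely, fix a solution whose clusters span $W_1,\dots,W_t$. Some branch of Phase 1 maintains $U_i\subseteq W_i$ for all $i$. Indeed, the solution completes an uncovered row to a vector of some $W_i\setminus U_i$, and then $\dim U_i<d$. At the end of that branch, extend the basis of each $U_i$ to a list of $d$ vectors spanning $W_i$. The coefficients of the completed heavy rows in these lists are a successful guess in Phase 2.

The total running time is
$$(tp^h)^{dt}\,(tp^d)^h\,p^{O(d+h)}\,(tN)^{O(1)}=2^{O(dt(h+\log2t))}N^{O(1)}.\qquad\square$$

## Special Cases of the Dichotomy

The definition of a linearly Mal'tsev language involves infinitely many lifts. We now replace it by a finite test for classes defined by polymorphisms and for small fields.

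**Classes Defined by Polymorphisms** We start with a necessary condition that holds for every language.

**Lemma 11.** *Suppose that a linearly Mal'tsev language contains incomparable equivalence relations $\beta,\beta'$ on a set $B\subseteq F$. Then:*

(A) *$\beta\cap\beta'$ is equality, and whenever $a\,\beta\,b\,\beta'\,c$, the element $e=a-b+c$ lies in $B$ and satisfies $a\,\beta'\,e\,\beta\,c$.*

*Proof.* Let $X=\{(a,b,c):a\,\beta\,b\,\beta'\,c\}$, and let $V$ be spanned by the three coordinate functions on $X$. Apply a Mal'tsev polymorphism of the lift to these functions. The result $f\in V$ satisfies $a\,\beta'\,f(a,b,c)\,\beta\,c$ on $X$, and the pins give $f(b,b,b)=b$. Since $f$ is a linear form,
$$f(a,b,c)=b+\lambda(a-b)+\nu(c-b)$$
for some $\lambda,\nu\in F$.

Setting $c=b$ shows that $b+\lambda(a-b)$ lies in the $(\beta\cap\beta')$-class of $a$ whenever $a\,\beta\,b$. As $\beta\not\subseteq\beta'$, we get $\lambda\ne0$. For fixed $b$, the map $a\mapsto b+\lambda(a-b)$ thus permutes the $\beta$-class of $b$ and preserves each $(\beta\cap\beta')$-class in it. The same holds for $c\mapsto b+\nu(c-b)$ on the $\beta'$-class of $b$.

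Evaluating $f$ at the preimages of $a$ and $c$ under these permutations proves the assertion about $e$. Each class of $\beta\cap\beta'$ is consequently closed under $a-b+c$. It is a proper subset of the prime field $F$, so it is a singleton. □

Let $\mathbb A$ be an idempotent algebra on $F$ with Mal'tsev and majority terms. We say that $\mathbb A$ *satisfies* (A) if (A) holds for any two incomparable congruences of any subalgebra $B$.

Assume that it does. Then the congruences above any non-zero congruence of $B$ form a chain. Three atoms $\beta_1,\beta_2,\beta_3$ would, by distributivity, make $\beta_1\vee\beta_2$ and $\beta_1\vee\beta_3$ incomparable. So the congruence lattice of $B$ has one of two shapes:

- it is a chain; or
- it has two atoms $\beta_1,\beta_2$, and the other non-zero congruences form a chain starting at $\beta_1\vee\beta_2$, which covers both atoms.

In the second case we call $B/\beta_1$ and $B/\beta_2$ *split quotients*.

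Let $B/\beta$ be a split quotient, and let $\beta'$ be the other atom of $B$. The congruence lattice of $B/\beta$ has the unique atom $\mu=(\beta\vee\beta')/\beta$. For $g\,\mu\,g'$, define the *difference function*
$$\psi(g,g')=a-b,\qquad\text{where }a\in g,\ b\in g',\ a\,\beta'\,b.$$
Congruences permute, so such an $a$ exists for every $b\in g'$. If $a',b'$ is another choice, then (A) gives $a'=a-b+b'$, so $\psi$ is well defined.

On each $\mu$-class $K$ we have $\psi(g,g')=s(g)-s(g')$, where $s$ is a bijection from $K$ to a $\beta'$-class. In particular, $|K|<p$.

Finally, let $\psi_1,\psi_2$ be the difference functions of $B/\beta_1$ and $B/\beta_2$. For $a,b$ related by $\beta_1\vee\beta_2$,
$$a-b=\psi_1(a/\beta_1,b/\beta_1)+\psi_2(a/\beta_2,b/\beta_2).\tag{3}$$
Indeed, if $a\,\beta_1\,e\,\beta_2\,b$, then the two terms are $e-b$ and $a-e$.

Our second condition is the following.

(B) *Every isomorphism between two split quotients, not necessarily distinct, preserves the difference function up to a non-zero scalar factor.*

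**Theorem 12.** *Let $\mathbb A$ be an idempotent algebra on $F$. Then $\mathrm{Inv}(\mathbb A)$ is linearly Mal'tsev if and only if it is affine, or $\mathbb A$ has Mal'tsev and majority terms and satisfies* (A) *and* (B).

If $\mathbb A$ is given by finitely many operation tables, these conditions can be checked by finite enumeration.

*Proof of necessity.* Let $\Gamma=\mathrm{Inv}(\mathbb A)$ be linearly Mal'tsev and not affine. Its polymorphisms are the term operations of $\mathbb A$. The definition and Theorem 9 provide the two terms, and Lemma 11 gives (A).

For (B), identify two split quotients $B/\beta$ and $C/\gamma$ along an isomorphism. Let $\beta',\gamma'$ be the other atoms, and let $\psi_B,\psi_C$ be the difference functions. The relation $E=\{(x,y):x/\beta=y/\gamma\}$ belongs to $\Gamma$. Put
$$X=\{((x_1,y_1),(x_2,y_2),(x_3,y_3))\in E^3:\ x_1\,\beta'\,x_2,\ \ y_2\,\gamma'\,y_3\},$$
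and let $V$ be spanned by the six coordinate functions.

For a Mal'tsev polymorphism $m$ of $\Gamma_V$, set $x^*=m(x_1,x_2,x_3)$ and $y^*=m(y_1,y_2,y_3)$. At every point of $X$,
$$(x^*,y^*)\in E,\qquad x^*\,\beta'\,x_3,\qquad y^*\,\gamma'\,y_1.$$
The function $x^*$ is a linear form, and it equals $x_2$ when the three pairs coincide. Therefore
$$x^*=x_2+\lambda_1(x_1-x_2)+\lambda_2(y_1-y_2)+\lambda_3(x_3-x_2)+\lambda_4(y_3-y_2).$$

Since $\gamma\neq0$, there is a point with $x_1=x_2=x_3$ and $y_1\ne y_2=y_3$. There the pins give $x^*=x_2$, so $\lambda_2=0$. Since $\beta\ne0$, there is a point with $y_1=y_2=y_3$ and $x_1=x_2\ne x_3$. There $y^*=y_3$, so $x^*$ is related to $x_3$ by both $\beta$ and $\beta'$. Hence $x^*=x_3$ and $\lambda_3=1$.

Write $g_i=x_i/\beta$ and $g=x^*/\beta$. We have shown the first identity below, and the second follows symmetrically for some constants $\nu_1,\nu_4$:
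$$\psi_B(g,g_3)=\lambda_1\psi_B(g_1,g_2)+\lambda_4\psi_C(g_3,g_2),\tag{4}$$
$$\psi_C(g,g_1)=\nu_1\psi_C(g_3,g_2)+\nu_4\psi_B(g_1,g_2).\tag{5}$$
Every triple $g_1,g_2,g_3$ from a $\mu$-class $K$ occurs at some point of $X$, and then $g\in K$.

Suppose that $\lambda_1=0$, and take $g_3=g_2$. Then (4) gives $g=g_2$, and (5) gives $\psi_C=-\nu_4\psi_B$.

Suppose that $\lambda_1\ne0$, and fix $g_2,g_3$. By (4), $g_1\mapsto g$ is a permutation of $K$. Write $\psi_B(g,g')=s(g)-s(g')$ on $K$, and let $\bar s$ be the average of $s$, which exists because $0<|K|<p$. Averaging (4) over $g_1$ gives
$$\bar s-s(g_3)=\lambda_1(\bar s-s(g_2))+\lambda_4\psi_C(g_3,g_2).$$
Subtracting the case $g_3=g_2$ yields $\psi_B=-\lambda_4\psi_C$.

In both cases the factor does not depend on $K$. It is non-zero because difference functions vanish only on equal arguments. □

*Proof of sufficiency.* The affine case is clear. Assume the other conditions and fix $V\le F^X$. Because of the majority term, it suffices to construct a Mal'tsev operation on $V$ that preserves the pins and $R_V$ for all binary $R\in\mathrm{Inv}(\mathbb A)$.

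*Construction.* Let $G$ be a quotient of a subalgebra of $\mathbb A$, and let $a,b,c\in G^X$ be functions whose values generate $G$. We define a function $m_G(a,b,c)\in G^X$.

Let $\delta$ be the congruence generated by all pairs $(a(x),b(x))$ and $(b(x),c(x))$. A *voter* is a maximal element of the set of congruences $\kappa$ with $\kappa\not\ge\delta$. The shape of the congruence lattice leaves three cases. If $\delta=0$, there is no voter. If $\delta$ is the join of two atoms $\beta_1,\beta_2$, then these are the voters. Otherwise there is exactly one.

Let $\kappa$ be a voter. The congruence lattice of $G/\kappa$ has the unique atom $(\delta\vee\kappa)/\kappa$, which relates the images $\bar a,\bar b,\bar c$ pointwise. If $G/\kappa$ is isomorphic to a split quotient, write $\bar a\sim\bar b$ when the function $x\mapsto\psi(\bar a(x),\bar b(x))$ lies in $V$, and likewise for $\bar b,\bar c$. By (B), this does not depend on the choice of split quotient or isomorphism. Otherwise let $\sim$ be equality.

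The voter $\kappa$ *chooses* $c$ if $\bar a=\bar b$ or $\bar a\sim\bar b\not\sim\bar c$. In all other cases it chooses $a$.

With no voter, put $m_G(a,b,c)=b$. With one voter, take its choice. With two voters, take the unique function that agrees modulo $\beta_i$ with the choice of $\beta_i$, for $i=1,2$. It exists because the atoms permute. In every case, the output is pointwise $\delta$-related to $b$.

*The construction commutes with quotient maps $G\to G/\rho$.* If $\rho\ge\delta$, both sides equal the image of $b$. Otherwise, the voters in $G/\rho$ are the congruences $\kappa/\rho$ for the voters $\kappa\ge\rho$, and they make the same choices. This settles the case of one voter. With two voters we have $\rho\in\{0,\beta_1,\beta_2\}$, and the assertion holds by definition.

For $a,b,c\in V$, now put $m(a,b,c)=m_B(a,b,c)$, where $B$ is the subalgebra generated by their values.

*The output lies in $V$.* This needs proof only when there are two voters with different choices. Say that $\beta_1$ chooses $c$ and $\beta_2$ chooses $a$. By (3) and $a-b\in V$, the relation $\bar a\sim\bar b$ holds in both quotients or in neither. The same is true for $\bar b\sim\bar c$.

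The choice of $\beta_1$ implies $\bar a\sim\bar b$. The choice of $\beta_2$ then implies $\bar b\sim\bar c$. Applying (3) pointwise gives
$$m(a,b,c)=b+\psi_1(c/\beta_1,b/\beta_1)+\psi_2(a/\beta_2,b/\beta_2)\in V.$$

*The operation is Mal'tsev and preserves pins.* If $a=b$, all voters choose $c$. If $b=c$, each voter has $\bar a\ne\bar b$ and $\bar b\sim\bar c$, so it chooses $a$. If $a(x)=b(x)=c(x)$, the output has this value at $x$ in every case.

*The operation preserves $R_V$.* Let $(a,a'),(b,b'),(c,c')\in R_V$. Their values generate a subalgebra $R'\subseteq R$, which is a subdirect product of the corresponding subalgebras $B$ and $B'$. Thus $R'=\{(z,z'):\varphi(z)=\varphi'(z')\}$ for homomorphisms $\varphi,\varphi'$ onto some $G$. The two triples have the same image in $G^X$. Since the construction commutes with $\varphi$ and $\varphi'$, so do the two outputs. The outputs are therefore pointwise related by $R'$. □

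Conditions (A) and (B) are vacuous when the congruences of each subalgebra form a chain. This gives new tractable classes.

**Corollary 13.** *Let $\Gamma$ consist of all constraints $x\in L$ with $L\subseteq F$, and all constraints $y=\pi(x)$ with $\pi$ a permutation of $F$. Then* CSC[$\Gamma$] *is* **FPT** *parameterized by $d+t+h$.*

*Proof.* These relations are preserved by the discriminator $f$, where $f(x,y,z)=z$ if $x=y$, and $f(x,y,z)=x$ otherwise. It is a Mal'tsev operation, and $f(x,f(x,y,z),z)$ is a majority. If a congruence of a subalgebra relates $a\ne b$, then it relates $f(a,b,c)=a$ to $f(a,a,c)=c$ for every $c$. So subalgebras have only the trivial congruences, and Theorems 12 and 10 apply. □

**Small Fields** For $p\le3$ the criterion is explicit for every finite language.

**Corollary 14.** *A language over* GF(2) *is linearly Mal'tsev if and only if it is affine. A language over* GF(3) *is linearly Mal'tsev if and only if it is affine or has both a Mal'tsev and a majority polymorphism. In particular,* CSC *with bijunctive constraints is NP-complete for $t=1$ and constant $d$ and $k$, even if all clauses have the form $x\vee y$.*

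*Proof.* By Theorem 9, a non-affine linearly Mal'tsev language has both polymorphisms.

Over GF(2), a binary relation preserved by a Mal'tsev operation cannot have exactly three tuples, so it is affine. With a majority polymorphism, every relation is then a conjunction of affine relations. The relation $x\vee y$ has three tuples, so Theorem 7 applies to it.

Over GF(3), let $\mathbb A$ have the two polymorphisms as its operations. Incomparable equivalence relations on at most three elements do not permute. Hence (A) and (B) are vacuous, and Theorem 12 applies to $\mathrm{Inv}(\mathbb A)\supseteq\Gamma$. □

For larger fields, the polymorphisms of $\Gamma$ alone cannot decide the complexity, unlike for the ordinary CSP. This is why Theorem 3 is stated in terms of lifts.

**Proposition 15.** *For $p\ge7$ there are finite languages $\Gamma\subseteq\Gamma'$ with the same polymorphisms such that $\Gamma$ is linearly Mal'tsev and $\Gamma'$ is not.*

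*Proof.* For $i\in[3]$, let $\theta_i$ be the equivalence relation on $F$ whose only non-singleton class is $B_i=\{2i-2,2i-1\}$. Put
$$\Gamma=\{\theta_1,\theta_2,\theta_3\},\qquad \Gamma'=\Gamma\cup\{\theta_1\circ\theta_3,\ \theta_2\circ\theta_3\}.$$
The added relations are definable in $\Gamma$, so the polymorphisms agree. They are incomparable equivalence relations with intersection $\theta_3$. By Lemma 11, $\Gamma'$ is not linearly Mal'tsev.

Now fix $V\le F^X$, and let $K$ be a class of the join of the three relations $(\theta_i)_V$. The sets $X_i=v^{-1}(B_i)$ are the same for all $v\in K$, and the members of $K$ agree outside $X_1\cup X_2\cup X_3$.

If $a\,(\theta_i)_V\,b\,(\theta_j)_V\,c$ with $i\ne j$, then $e=a-b+c\in V$ satisfies $a\,(\theta_j)_V\,e\,(\theta_i)_V\,c$. So the three relations permute. It follows that $K$ is the product of its restrictions to $X_1$, $X_2$, and $X_3$.

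If $a,b,c$ lie in one class, define $m(a,b,c)$ by applying the discriminator in each of the three factors. Otherwise return $c$ if $a$ and $b$ share a class, and $a$ if they do not. This operation is Mal'tsev and preserves pins. Changing its arguments along $(\theta_i)_V$ keeps their classes, and changes only the $i$-th factor of the output. Hence $m$ is a polymorphism of $\Gamma_V$. □

## Conclusion

We classified CSC over all finite constraint languages on a prime field. The fixed-parameter tractability that Ganian et al. (2020) proved for linear equations holds, unless P = NP, exactly for the linearly Mal'tsev languages. For these it holds with a smaller parameter and a singly exponential running time.

Two questions remain open. Our criterion is decidable for $p\le3$ and for classes defined by idempotent polymorphisms, but we do not know whether it is decidable for arbitrary finite languages when $p\ge5$. Our results also assume a fixed field, so the case where the field is part of the input is still unresolved.
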